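# FUGA: Approximating Temporal Motif Counts with a Network-Independent Number of Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A temporal motif is a small pattern of $\ell$ edges that must occur in a given order within time $\delta$. Sarpe and Vandin showed that their algorithm PRESTO estimates the count of any motif within relative error $\varepsilon$, with probability $1-\eta$, from a number of samples proportional to the timespan of the network divided by $\delta$. The resulting time bound is no better than the $O(m\hat\kappa^{\ell-1})$ of exhaustive enumeration, where $m$ is the number of edges and $\hat\kappa$ is the largest number of edges in a window of length $\delta$. We give an unbiased algorithm with the same guarantee that needs only $O(\varepsilon^{-2}\log(2/\eta))$ samples on every network. Each sample takes polylogarithmic time, after deterministic preprocessing in time $\tilde O(m\hat\kappa^{\gamma-1})$. The exponent $\gamma$ is at most $\ell/3+o(\ell)$, and at most the fractional edge cover number $\rho^*$ of the motif's topology. Under the Strong Exponential Time Hypothesis, $\rho^*$ is the optimal exponent for every topology.

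## 1 Introduction

Records of messages, payments and contacts form networks in which every edge has a timestamp. A standard way to summarize such a network is to count its *temporal motifs* [26], which are small patterns whose edges occur in a prescribed order and close together in time. The number of occurrences can far exceed the size of the network, so counts are often estimated by sampling.

The algorithm PRESTO of Sarpe and Vandin [28] draws $s$ random windows of length $c\delta$, for some $c>1$, and enumerates the occurrences inside each. Their main theorem guarantees relative error $\varepsilon$ with probability $1-\eta$ when

$$s\ \ge\ \Big(\frac{\Delta}{(c-1)\delta}-1\Big)\frac{\ln(2/\eta)}{h(\varepsilon)},\qquad h(x)=(1+x)\ln(1+x)-x. \tag{1}$$

Here $\Delta$ is the length of the interval from which windows are started, essentially the timespan of the network.

This guarantee has two costs. The first factor in (1) grows with the data: it is about $10^4$ for the Stackoverflow network with the parameters of [28]. Moreover, every sample requires an enumeration, so the total time bound is at least of order $m\hat\kappa^{\ell-1}\varepsilon^{-2}\log(2/\eta)$ for fixed $c$. We reduce both costs, for all motifs and with no assumption on the network.

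### Our contributions

- We present FUGA, an unbiased estimator for which **the first factor in (1) is replaced by 1** (Theorem 3.5). It also produces exactly uniform occurrences of the motif, and its preprocessing alone is a deterministic approximation scheme.
- We bound its total time, preprocessing included, by
$$\tilde O\big(m\hat\kappa^{\gamma(M)-1}+\varepsilon^{-2}\log(2/\eta)\big),\qquad \gamma(M)\le\min\{\rho^*(H),\ \lceil \ell/2\rceil,\ \ell/3+o(\ell)\},$$
where $\rho^*(H)$ is the fractional edge cover number of the topology $H$ of the motif $M$ (Theorem 3.9). For chronologically ordered paths of any fixed length, the time is near-linear.
- We prove that, under the Strong Exponential Time Hypothesis (SETH), **no algorithm achieves an exponent below $\rho^*(H)$ on all motifs of topology $H$**, whatever $H$ is (Theorem 4.2). We also show that exact counting is as hard as counting triangles for a motif that FUGA handles in near-linear time (Proposition 4.3).

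## 2 Preliminaries

We use the model of [26, 28]. Write $[a]=\{1,\dots,a\}$ and $a^+=\max\{a,0\}$.

**Definition 2.1.** A *temporal network* $T=(V,E)$ is a loopless directed multigraph whose $m$ edges $e$ have distinct timestamps $t(e)$ and are given in time order. A *temporal motif* $M$ is a sequence $(x_1,y_1),\dots,(x_\ell,y_\ell)$ of edges forming a weakly connected loopless directed multigraph on a set $V_M$ of $k$ nodes. Its *topology* $H$ is the underlying simple undirected graph.

We assume $\ell\ge2$, since a one-edge motif has count $m$.

**Definition 2.2.** A sequence $(e_1,\dots,e_\ell)$ of edges of $T$ *matches* $M$ if there is a map $\varphi:V_M\to V$ such that each $e_i$ goes from $\varphi(x_i)$ to $\varphi(y_i)$. It is a *$\delta$-instance* if, in addition, $\varphi$ is injective and
$$t(e_1)<\dots<t(e_\ell)\le t(e_1)+\delta .$$
The set of $\delta$-instances is $\mathcal U$, and $C_M=|\mathcal U|$.

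**Motif approximation problem.** Given $T$, $M$, $\delta>0$, $\varepsilon>0$ and $\eta\in(0,1)$, output $C'_M$ with $\mathbb P(|C'_M-C_M|\ge\varepsilon C_M)\le\eta$. If $C_M=0$, the output must be $0$. An algorithm for this task is an *$(\varepsilon,\eta)$-approximation algorithm*.

The *variables* of $M$ are its nodes and the indices $1,\dots,\ell$. Let $A_i=\{i,x_i,y_i\}$. For a set $B$ of variables, put
$$\rho^*(B)=\min\Big\{\sum_i z_i:\ z\ge0,\ \sum_{i:\,b\in A_i}z_i\ge1\text{ for all }b\in B\Big\}.$$
This function is monotone and subadditive, and $\rho^*(V_M)$ is the fractional edge cover number $\rho^*(H)$.

**Definition 2.3.** A *$\beta$-sampler* for a finite set $S$ consists of a number $W$ with $|S|\le W\le\beta|S|$ and a random procedure. The procedure returns each element of $S$ with probability exactly $1/W$, and fails otherwise.

Given $\beta$-samplers for disjoint sets, we get one for their union by adding their numbers and choosing a part with probability proportional to its number. An alias table [31] makes this choice in constant time after linear preprocessing.

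In all time bounds the motif is fixed. Arithmetic operations and the drawing of a uniform integer have unit cost. We use two standard results.

- **Joins** [5, 23]. For a fixed hypergraph with fractional edge cover number $\rho$, the natural join of relations of size at most $N$ on its hyperedges has at most $N^\rho$ tuples. It can be listed deterministically in time $O(N^\rho\log^{O(1)}(2N))$.
- **Range trees** [8]. In fixed dimension, $N$ weighted points can be preprocessed in time $O(N\log^{O(1)}(2N))$ so that the total weight in an axis-parallel box is found in time $O(\log^{O(1)}(2N))$.

*Table 1: Notation.*

| Symbol | Description |
|---|---|
| $m$ | Number of edges of $T$ |
| $\hat\kappa$ | Largest number of edges in a closed window of length $\delta$ |
| $k,\ \ell,\ H$ | Number of nodes, number of edges and topology of $M$ |
| $V_2$ | Nodes of $M$ incident with at least two of its $\ell$ edges |
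| $s,\ X_i$ | Number of samples, and estimate from the $i$-th sample |
| $\tilde O(\cdot)$ | Hides a factor $O(\log^{O(1)}(2\hat\kappa))$, with constants depending on $M$ |

### 2.1 Related Work

**Exact counting.** Paranjape et al. [26] list the static copies of the motif and scan the edges of each copy. Mackey et al. [21] enumerate instances chronologically, in time $O(m\hat\kappa^{\ell-1})$. Faster algorithms exist for particular motifs, such as triangles [27]. Madathil, Meeks and Roth [22] and Čertík [9] prove dichotomies for the fixed-parameter tractability of counting temporal homomorphisms. Those results concern simple patterns, with no duration bound and no injectivity requirement.

**Sampling.** Liu et al. [20] sample cells of a randomly shifted time grid, Wang et al. [32] sample temporal edges, and odeN [29] samples static edges. Pan et al. sample paths [24] and spanning trees [25] of the motif. The sample sizes that these methods need for a relative error guarantee depend on the network. For the last two, they grow with the ratio between the number of paths or trees and the number of instances. Enright, Meeks and Molter [12] give a parameterized approximation scheme for counting temporal paths.

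**Queries with comparisons.** A motif is a join query with inequalities. Splitting the query in two and combining the halves by range searching, as in [1], gives exponent $\lceil\ell/2\rceil$. This is the best bound in terms of $\ell$ that we know to follow directly from earlier work, and we claim no novelty for it. Combining [26] with the join algorithm above gives exponent $\rho^*(H)+1$. Dell, Lapinskas and Meeks [10] reduce approximate counting to colourful decision, with an overhead of $\varepsilon^{-2}$ that multiplies the decision time.

**Borrowed techniques.** Our leaf-by-leaf treatment of comparisons follows the enumeration algorithm of Wang and Yi [33]. Handling one inequality by geometric rounding comes from Abo-Khamis et al. [2], and Tziavelis et al. [30] store such rounded values as rows of a table. Rounding followed by rejection appears in Dyer [11]. We enforce injectivity by balanced colour coding [3, 4] with hashing modulo primes [14], and correct for multiplicities as in [19]. The strips of Section 3.3 are adapted from the permutation pattern algorithm of Berendsohn, Kozma and Marx [7].

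To our knowledge, the network-independent sample bound for all motifs, the exponents $\rho^*(H)$ and $\ell/3+o(\ell)$, and the matching lower bound for $\rho^*(H)$ are new.

## 3 FUGA: Approximating Temporal Motif Counts by Folding Time

Section 3.1 describes FUGA (Folded Uniform samplinG Algorithm) and bounds its sample size, given samplers for certain subproblems. Sections 3.2 and 3.3 build those samplers in two ways. Section 3.4 analyzes the running time.

### 3.1 FUGA: General Approach

The time constraints of Definition 2.2 form a cycle,
$$P^\circ=\{(1,2),(2,3),\dots,(\ell-1,\ell),(\ell,1)\}.$$
Let $P_r$ be the path obtained by deleting the pair that starts with $r$. We first reduce the problem to subproblems whose constraints lie along such a path.

**Definition 3.1.** A *chain problem* consists of $K\le2\hat\kappa$ edges with distinct ranks $\operatorname{rk}(e)\in[K]$, subsets $L_1,\dots,L_\ell$ of these edges, and a set $P\subsetneq P^\circ$. Its *solutions* are the sequences in $L_1\times\dots\times L_\ell$ that match $M$ and satisfy $\operatorname{rk}(e_i)<\operatorname{rk}(e_{i'})$ for all $(i,i')\in P$.

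Let $E_j$ be the set of edges with timestamps in $[j\delta,(j+1)\delta)$. For each nonempty $E_j$, we *fold* $E_j$ onto $E_{j+1}$. That is, we rank $E_j\cup E_{j+1}$ by the key $t(e)+\delta$ on $E_j$ and the key $t(e)$ on $E_{j+1}$. In case of a tie, the edge of $E_{j+1}$ comes first. With $K_j=|E_j\cup E_{j+1}|$, we have
$$K_j\le2\hat\kappa,\qquad \sum_jK_j\le2m. \tag{2}$$
For each such $j$ we also number the endpoints of these edges with distinct integers from $[4\hat\kappa]$.

Fix a parameter $\xi\in(0,1]$, and put
$$R_1=\binom k2\lceil\log_2(4\hat\kappa)\rceil,\qquad R_0=\lceil3R_1/\xi\rceil,\qquad R=R_0+R_1 .$$
For each nonempty $E_j$, each $r\in[\ell]$, each of the first $R$ primes $p$, and each injective $\chi:V_M\to\mathbb Z_p$, we define a chain problem $Q(j,r,p,\chi)$ with the folded ranks and $P=P_r$. Its list $L_i$ contains the edges that satisfy both of the following conditions:

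- the edge lies in $E_j$ if $i\le r$, and in $E_{j+1}$ if $i>r$;
- its tail and head have numbers congruent to $\chi(x_i)$ and $\chi(y_i)$ modulo $p$.

For $u\in\mathcal U$ with first edge in $E_j$, let $\mu(u)$ count the primes, among the first $R$, modulo which the $k$ nodes of $u$ have distinct numbers in the numbering for $j$.

**Lemma 3.2.** *Every solution of a problem $Q(j,r,p,\chi)$ is a $\delta$-instance. Every $\delta$-instance $u$ solves exactly $\mu(u)$ of these problems, and $R_0\le\mu(u)\le R$.*

*Proof.* Consider a sequence whose first $r$ edges lie in $E_j$ and whose other edges lie in $E_{j+1}$. For $i<\ell$ with $i\ne r$, the comparison $(i,i+1)$ says that $t(e_i)<t(e_{i+1})$. If $r=\ell$, the duration bound is automatic. If $r<\ell$, then $t(e_r)<t(e_{r+1})$ is automatic, and by the rule for ties the comparison $(\ell,1)$ says exactly that $t(e_\ell)\le t(e_1)+\delta$. So the sequence satisfies $P_r$ if and only if it satisfies the time constraints. Since $\chi$ is injective, the node map of every solution is injective. This proves the first claim.

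An instance that starts in $E_j$ lies in $E_j\cup E_{j+1}$, so it determines $j$ and $r$. For each $p$, it is compatible with exactly one injective $\chi$ if its nodes are distinct modulo $p$, and with none otherwise. Finally, each of the $\binom k2$ differences between its node numbers has at most $\log_2(4\hat\kappa)$ prime divisors. Hence at most $R_1$ primes fail. ∎

> **Algorithm 1: FUGA**
>
> **Input:** network $T$, motif $M$, duration $\delta$, sample size $s$, parameter $\xi\in(0,1]$.
> **Output:** estimate $C'_M$.
>
> 1. For each problem $Q=Q(j,r,p,\chi)$, build a $(1+\xi/3)$-sampler for its solutions, with number $W_Q$.
> 2. Set $W\gets\sum_QW_Q$ and $U\gets W/R_0$. If $W=0$, return $0$.
> 3. For $i\gets1$ to $s$, independently:
>    - choose $Q$ with probability $W_Q/W$ and run its sampler;
>    - if it returns $u$, accept $u$ with probability $R_0/\mu(u)$;
>    - set $X_i\gets U$ if an instance was accepted, and $X_i\gets0$ otherwise.
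> 4. Return $C'_M\gets\frac1s\sum_iX_i$.

A sample of PRESTO is a window chosen independently of the motif and then searched exhaustively. A sample of FUGA is one candidate instance drawn from an index. The fixed grid resembles that of [20], but folding keeps the instances that cross a grid point.

**Lemma 3.3.** *We have $C_M\le U\le(1+\xi)C_M$. If $C_M>0$, an iteration accepts each $\delta$-instance with probability exactly $1/U$. Consequently $\mathbb E[X_i]=C_M$ and $\operatorname{Var}(X_i)\le\xi C_M^2$.*

*Proof.* By Lemma 3.2, the problems have $\sum_u\mu(u)$ solutions in total. Therefore
$$R_0C_M\le W\le(1+\xi/3)RC_M .$$
Since $R/R_0\le1+\xi/3$ and $(1+\xi/3)^2\le1+\xi$, the bounds on $U$ follow. An instance $u$ is returned with probability $\mu(u)/W$, and so is accepted with probability $R_0/W=1/U$. Thus $X_i=U$ with probability $C_M/U$. Its mean is $C_M$ and its variance is $C_M(U-C_M)$. ∎

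As in [28], we apply Bennett's inequality.

**Theorem 3.4** (Bennett [6]). *Let $Y_1,\dots,Y_s$ be independent, with mean $0$, variance at most $v$, and $|Y_i|\le B$, where $v,B>0$. For all $t>0$,*
$$\mathbb P\Big(\Big|\frac1s\sum_iY_i\Big|\ge t\Big)\le2\exp\Big(-\frac{sv}{B^2}\,h\Big(\frac{tB}v\Big)\Big).$$

**Theorem 3.5.** *Let $\varepsilon>0$ and $\eta\in(0,1)$. For every network, motif and duration, FUGA with $\xi=1$ is an $(\varepsilon,\eta)$-approximation algorithm whenever*
$$s\ \ge\ \frac{\ln(2/\eta)}{(1+\varepsilon)\ln(1+\varepsilon)-\varepsilon}.$$

*Proof.* If $C_M=0$, then $W=0$ and the output is $0$. Otherwise Lemma 3.3 gives $0\le X_i\le2C_M$. Apply Theorem 3.4 to $Y_i=X_i-C_M$ with $B=C_M$, $v=C_M^2$ and $t=\varepsilon C_M$. The failure probability is at most $2e^{-sh(\varepsilon)}\le\eta$. ∎

For example, 619 samples suffice for $\varepsilon=\eta=0.1$.

No sharper analysis of uniformly placed windows could give Theorem 3.5. If the network has one instance, a window contains it with probability at most $c\delta/\Delta$, and the estimate is $0$ when all windows miss it. For $\varepsilon\le1$ this forces $(1-c\delta/\Delta)^s\le\eta$, and hence $s\ge(\Delta/(c\delta)-1)\ln(1/\eta)$.

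### 3.2 FUGA-T: Merging Tables along a Tree

The first variant builds its samplers by dynamic programming over a tree decomposition. The two indices of a comparison need not share a bag.

**Definition 3.6.** A *plan* for $P\subsetneq P^\circ$ has three parts.

1. A tree of *bags*, each a nonempty set of variables. Every $A_i$ lies in some bag, and the bags containing any given variable form a subtree.
2. A *wire* for each $(i,i')\in P$. Its lower end is at a bag containing $i$, and its upper end is at a bag containing $i'$.
3. A sequence of *merges* that leaves a single bag. A merge deletes a leaf $b$ and moves the wire ends at $b$ to its neighbour $a$. The variables of $a$ do not change. Just before the merge, at most one wire may join $b$ to a bag other than $a$ and $b$.

The *width* of the plan is the largest value of $\rho^*(B)$ over its bags $B$. Let $w(P)$ be the least width of a plan for $P$.

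Plans depend only on the motif, so they are fixed in advance.

**Lemma 3.7.** *Let $\alpha\in(0,1]$. For a chain problem with comparisons $P$ and lists of size at most $N$, a $(1+\alpha)$-sampler can be built deterministically in time $\tilde O(\alpha^{-O(1)}N^{w(P)})$. Each draw takes time $\tilde O(1)$.*

*Proof.* Take a plan of width $w=w(P)$ with $g$ bags, and put $\alpha'=\alpha/(2g)$.

*Tables.* We keep one table for each bag. A row holds values for the variables of the bag, a rank for each wire end at the bag, and a positive integer weight. A *selection* chooses one row from each table, so that the rows agree on shared variables and every wire has a smaller rank at its lower end than at its upper end. The weight of a selection is the product of the weights of its rows.

To initialize, view $L_i$ as a relation on $A_i$ whose tuples are (edge, tail, head). The table of a bag $B$ is the join of the projections of these relations onto the nonempty sets $A_i\cap B$. It has at most $N^w$ rows and is computed in time $\tilde O(N^w)$. Each row gets weight $1$, and each wire end gets the rank of the corresponding edge. A wire with both ends at one bag is enforced by deleting rows, and is then discarded. Since every $A_i$ lies in a bag, the initial selections correspond bijectively to the solutions.

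*Merging $b$ into $a$.* For a row $p$ of $a$, let $L(p)$ consist of the rows of $b$ that agree with $p$ and satisfy all wires between $a$ and $b$. These wires are then discarded. We partition $L(p)$ into groups, and replace $p$ by one row $(p,G)$ for each group $G$. The new row has the values and remaining ranks of $p$. Its weight is the weight of $p$ times the total weight of $G$. If $L(p)$ is empty, $p$ disappears.

If no other wire leaves $b$, all of $L(p)$ forms one group.

Otherwise exactly one other wire leaves $b$. Suppose its lower end is at $b$; the other case follows by reversing the order. Sort $L(p)$ as $q_1,q_2,\dots$ by the rank at that end, breaking ties by a fixed order of the table. Let $S_j$ be the total weight of $q_1,\dots,q_j$. Form consecutive groups greedily: a group that starts at $j$ ends at the last $j'$ with
$$S_{j'}\le(1+\alpha')S_j .$$
The moved wire end of $(p,G)$ gets the rank of the first row of $G$.

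*Error.* Fix mutually compatible rows in all tables except that of $b$, with $p$ the row of $a$. By the subtree property, a row of $b$ that agrees with $p$ agrees with all the fixed rows. So if no other wire leaves $b$, the total weight of selections is unchanged.

Otherwise the rows that complete a selection are a prefix $q_1,\dots,q_i$ of $L(p)$. After the merge, the groups that complete a selection are exactly those that start at or before $i$. If $i=0$, there are none. If $i$ lies in the group running from $j$ to $j'$, their total weight is $S_{j'}$, and
$$S_i\le S_{j'}\le(1+\alpha')S_j\le(1+\alpha')S_i .$$
Summing over the fixed rows, a merge multiplies the total weight of selections by a factor in $[1,1+\alpha']$.

Let $W$ be the total weight of the last table. It is at least the number of solutions, and exceeds that number by a factor of at most $(1+\alpha')^g\le e^{\alpha/2}\le1+\alpha$.

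*Drawing.* Choose a row of the last table with probability proportional to its weight, and undo the merges in reverse order. To undo a merge, replace $(p,G)$ by $p$ and a row $q\in G$ chosen with probability proportional to its weight. Fail if $q$ violates the moved wire.

We claim that, at every stage, each selection is produced with probability equal to its weight divided by $W$. This is true for the last table. A selection that uses $p$ and $q$ before a merge arises from exactly one selection after it, namely the one that uses $(p,G)$ with $q\in G$. That is a valid selection because the first row of $G$ has rank no larger than $q$. Passing from it to the earlier selection multiplies both the probability and the weight by $\operatorname{weight}(q)/\operatorname{weight}(G)$. The claim follows by induction. Initial selections have weight $1$, so each solution is returned with probability $1/W$.

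*Time.* The total weight of a merged table is at most the product of the two previous totals, so all totals are at most $N^{wg}$. The values $S_j$ at the starts of successive groups grow by factors exceeding $1+\alpha'$. Hence each $L(p)$ has $\tilde O(1/\alpha)$ groups, and all tables have $\tilde O(\alpha^{-g}N^w)$ rows.

The sets $L(p)$ are never listed. We sort the table of $b$ once, in the order used above (in any order if no other wire leaves $b$), and store it in a range tree. The coordinates of a row are its variable values, its ranks and its position in the sorted order. The rows of $L(p)$ within an interval of positions form a box. Binary search with box queries therefore finds a group boundary, a group weight, or a weighted random row of a group in time $\tilde O(1)$. ∎

FUGA-T applies Lemma 3.7 to each $Q(j,r,p,\chi)$, with $N=K_j$. Its exponent is
$$\gamma_T(M)=\max_rw(P_r).$$

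### 3.3 FUGA-S: Splitting the Ranks into Strips

The second variant first guesses coarse positions for the edges. This shortens the lists and settles every comparison between different positions. Define
$$\gamma_S(M)=\max_{P\subsetneq P^\circ}\Big(\frac{\ell-|P|}7+\frac67\,w(P)\Big).$$

**Lemma 3.8.** *Let $\alpha\in(0,1]$. For a chain problem on $K$ edges with comparisons $P_r$, a $(1+\alpha)$-sampler can be built deterministically in time $\tilde O(\alpha^{-O(1)}K^{\gamma_S(M)})$. Each draw takes time $\tilde O(1)$. Moreover, $\gamma_S(M)\le\ell/3+o(\ell)$, uniformly over motifs with $\ell$ edges.*

*Proof.* Cut $[K]$ into at most $\lceil K^{1/7}\rceil$ intervals, called *strips*, of size at most $\lceil K^{6/7}\rceil$. A *profile* assigns a strip $\psi(i)$ to each index $i$, with $\psi(i)\le\psi(i')$ for all $(i,i')\in P_r$. Every solution has exactly one profile.

The solutions with profile $\psi$ are those of a smaller chain problem. Its lists are the $L_i$ restricted to the strips $\psi(i)$, and its comparisons are
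$$P_\psi=\{(i,i')\in P_r:\psi(i)=\psi(i')\}.$$
We apply Lemma 3.7 to each profile and take the disjoint union of the samplers.

A set $P\subseteq P_r$ splits $[\ell]$ into $\ell-|P|$ paths, and a profile with $P_\psi=P$ is constant on each of them. There are thus $O(K^{(\ell-|P|)/7})$ such profiles, each costing $\tilde O(\alpha^{-O(1)}K^{6w(P)/7})$. Splitting the lists into strips takes time $O(K)$, which is absorbed since $\gamma_S\ge1$. This gives the time bound.

In Supplement B we prove that $w(P)\le2\ell/9+|P|/6+o(\ell)$ for every $P$. The terms in $|P|$ then cancel:
$$\frac{\ell-|P|}7+\frac67\Big(\frac{2\ell}9+\frac{|P|}6\Big)=\frac\ell3 .\qquad ∎$$

### 3.4 FUGA: Complexity Analysis

Let $\gamma(M)=\min\{\gamma_T(M),\gamma_S(M)\}$, and run the variant that attains the minimum. Call a node *idle at $i$* if it is not an endpoint of the $i$-th motif edge, but is an endpoint of both an earlier and a later one. Let $\pi(M)$ be the largest number of nodes idle at one index. The following theorem is our main result.

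**Theorem 3.9.** *For every fixed motif $M$, Steps 1 and 2 of FUGA take deterministic time $\tilde O(\xi^{-O(1)}m\hat\kappa^{\gamma(M)-1})$ and produce $U$ with $C_M\le U\le(1+\xi)C_M$. For $\xi=1$, each sample takes time $\tilde O(1)$. Hence, for $\varepsilon\le1$, FUGA is an unbiased $(\varepsilon,\eta)$-approximation algorithm with total time*
$$\tilde O\big(m\hat\kappa^{\gamma(M)-1}+\varepsilon^{-2}\log(2/\eta)\big).$$
*The exponent satisfies*

- *(a) $\gamma(M)\le\rho^*(V_2)\le\rho^*(H)$;*
- *(b) $\gamma(M)\le\ell/3+o(\ell)$;*
- *(c) $\gamma(M)\le\lceil\ell/2\rceil$;*
- *(d) $\gamma(M)\le1+\pi(M)$.*

*Proof.* One scan of the edges finds $\hat\kappa$ and the nonempty sets $E_j$. The $R$-th prime is $O(R\log R)$, so there are $\tilde O(\xi^{-O(1)})$ problems for each $j$. By Lemma 3.7 or Lemma 3.8, each costs $\tilde O(\xi^{-O(1)}K_j^\gamma)$, where $\gamma=\gamma(M)\ge1$. By (2),
$$\sum_jK_j^\gamma\le2m(2\hat\kappa)^{\gamma-1}.$$
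For $\xi=1$, an iteration makes one draw and tests $R=\tilde O(1)$ primes to compute $\mu(u)$. The accuracy claims are Lemma 3.3 and Theorem 3.5, since $h(\varepsilon)\ge\varepsilon^2/3$ for $\varepsilon\le1$.

Bound (b) is in Lemma 3.8. For the other bounds we give a plan for each $P_r$.

(a) The set $V_2$ is nonempty because $M$ is connected and $\ell\ge2$. Take a star with central bag $V_2$ and leaves $A_1,\dots,A_\ell$. The wire of $(i,i')$ joins $A_i$ to $A_{i'}$. Merge the leaves in the order $r+1,\dots,\ell,1,\dots,r$. When a leaf is merged, the wire from its predecessor in this order already ends at the centre. Only the wire to its successor leads elsewhere. The width is $\rho^*(V_2)$.

(c) Take two bags: the union of the first $\lceil\ell/2\rceil$ sets $A_i$, and the union of the others. With two bags, the condition on merges is vacuous.

(d) Take a path of bags $B_1,\dots,B_\ell$, where $B_i$ consists of $A_i$ and the nodes idle at $i$. Merge from left to right. Only the wire of $(\ell,1)$ can lead past the next bag. Each bag has $\rho^*(B_i)\le1+\pi(M)$. ∎

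Table 2 lists some consequences. In every row, the bound in [28] is at least of order $m\hat\kappa^{\ell-1}\varepsilon^{-2}\log(2/\eta)$.

*Table 2: Preprocessing time of FUGA for $\xi=1$, up to logarithmic factors.*

| Motif | Time | Bound used |
|---|---|---|
| Path of any length, edges in order, any directions | $m$ | (d) |
| Star with one edge per leaf | $m$ | (a) |
| Any three-edge motif other than a triangle | $m$ | (a) |
| Cycle of any length, edges in order | $m\hat\kappa$ | (d) |
| Any four-edge motif | $m\hat\kappa$ | (c) |
| Topology a $k$-clique or $k$-cycle, any $\ell$ and any order | $m\hat\kappa^{k/2-1}$ | (a) |
| Any motif | $m\hat\kappa^{\ell/3+o(\ell)}$ | (b) |

## 4 Lower bounds

We first show that the exponent $\rho^*(H)$ cannot be lowered for any topology. We then show that approximation is needed for the near-linear bound on paths.

### 4.1 Optimality for Every Topology

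We assume SETH for randomized algorithms [17]. By the sparsification lemma [18], it has the following consequence. For every $\lambda>0$ there are $q$ and $D$ such that no bounded-error algorithm decides satisfiability of $q$-CNF formulas with $N$ variables and at most $DN$ clauses in time $O(2^{(1-\lambda)N})$.

The reduction splits the variables into groups and lists their assignments, as in Williams [34]. The group sizes come from the dual linear program, as in the tight examples of [5]. The additional step is to let nested time intervals check clauses that involve all the groups at once.

**Lemma 4.1.** *Fix positive integers $q,g$ and a connected simple graph $H$ with at least three nodes, and let $\rho=\rho^*(H)$. There is a motif $M_g$ of topology $H$ with the following property. From a $q$-CNF formula $F$ with $N$ variables and $J$ clauses, one can construct a temporal network with $O(2^{N/\rho+qJ/g})$ edges that contains an instance of $M_g$, of unrestricted duration, if and only if $F$ is satisfiable. The construction takes time $2^{N/\rho+qJ/g}\operatorname{poly}(N+J)$.*

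*Proof.* Orient the $f\ge2$ edges of $H$ arbitrarily, as $a_i=(u_i,v_i)$, and let $\bar a_i=(v_i,u_i)$.

*The motif.* Written as a word, with exponents denoting repetition,
$$M_g=\underbrace{\bar a_1^{\,1}\bar a_2^{\,2}\cdots\bar a_f^{\,f}}_{\text{prefix}}\ \big(a_1a_2\cdots a_f\,a_f\cdots a_2a_1\big)^g\ \underbrace{\bar a_1^{\,f}\bar a_2^{\,f-1}\cdots\bar a_f^{\,1}}_{\text{suffix}} .$$

*The nodes.* By linear programming duality there are weights $\omega_v\ge0$ on the nodes of $H$, with sum $\rho$, such that $\omega_{u_i}+\omega_{v_i}\le1$ for all $i$. Partition the variables of $F$ into sets $Z_v$ with $|Z_v|\le\lceil\omega_vN/\rho\rceil$. Create a node $(v,\beta)$ for every assignment $\beta$ to $Z_v$.

Two nodes $(u_i,\beta)$ and $(v_i,\beta')$ form a *pair of class $i$*. The direction from the first to the second is *forward*. Each class has at most $4\cdot2^{N/\rho}$ pairs.

*The trees.* Split the clauses into $g$ groups of size at most $\lceil J/g\rceil$. Let $Y_j$ be the set of variables in group $j$, so $|Y_j|\le qJ/g+q$. For $0\le i\le f$, let
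$$Y_{j,i}=Y_j\cap\bigcup_{i'\le i}(Z_{u_{i'}}\cup Z_{v_{i'}}).$$
Then $Y_{j,0}=\emptyset$ and $Y_{j,f}=Y_j$. Tree $j$ has one vertex at level $i$ for each assignment to $Y_{j,i}$, and the parent of a vertex is its restriction to the previous level. Delete the vertices at level $f$ that falsify a clause of group $j$.

*The edges.* Create a sequence of *moments* in three phases.

1. Each letter $\bar a_i$ of the prefix gives a moment at which every pair of class $i$ has a backward edge.
2. Traverse the trees $1,\dots,g$ in turn, depth first. A vertex $\tau$ at level $i\ge1$ gives an entry moment and an exit moment. At both, there is a forward edge on every pair of class $i$ whose assignments agree with $\tau$ on their common variables.
3. The suffix is treated like the prefix.

Assign timestamps $1,2,\dots$ in the order of the moments, and arbitrarily within a moment. Each moment involves one class and gives each pair at most one edge. A pair has $O(2^{qJ/g})$ edges, which proves the bounds on size and time.

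*From an assignment to an instance.* Let $\beta$ satisfy $F$, and map each $v$ to $(v,\beta|_{Z_v})$. Match the prefix and the suffix at their own moments. In tree $j$, the vertices $\tau_i=\beta|_{Y_{j,i}}$ form a path that reaches level $f$. The entries of $\tau_1,\dots,\tau_f$, followed by their exits in reverse order, match the $j$-th palindrome.

*From an instance to an assignment.* Take any instance, with node map $\varphi$. For each $i$, the nodes $\varphi(u_i)$ and $\varphi(v_i)$ form a pair of some class $i'$. Write $\mathsf B$ for a backward edge and $\mathsf F$ for a forward edge. In time order, the edges of this pair spell
$$\mathsf B^{i'}\,\mathsf F^{z}\,\mathsf B^{f+1-i'}\quad\text{for some }z\ge0 .$$
The motif edges between $u_i$ and $v_i$ spell $\mathsf B^{i}\mathsf F^{2g}\mathsf B^{f+1-i}$.

If $\varphi$ reversed the direction of the pair, the first word would contain $\mathsf{FBF}$ as a subsequence, which it does not. So the second word is a subsequence of the first. This forces $i\le i'$ and $f+1-i\le f+1-i'$, that is, $i'=i$. Hence $\varphi(v)=(v,\beta_v)$ for every $v$, and the $\beta_v$ combine into an assignment $\beta$.

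Fix $j$ and put $\tau_i=\beta|_{Y_{j,i}}$. We show by induction on $i$ that $\tau_i$ is present in tree $j$, and that the two copies of $a_i$ in the $j$-th palindrome use its entry and its exit.

In each tree, exactly one vertex at level 1 agrees with the chosen pair of class 1. That pair thus has exactly $2g$ forward edges, and the instance uses all of them. This proves the case $i=1$.

Given the claim for $i<f$, the two copies of $a_{i+1}$ use distinct moments between the entry and the exit of $\tau_i$. These moments belong to children of $\tau_i$ that agree with $\beta$ on $Z_{u_{i+1}}\cup Z_{v_{i+1}}$. The only possible such child is $\tau_{i+1}$, which completes the induction.

In particular $\tau_f$ was not deleted, so $\beta$ satisfies group $j$. Since $j$ was arbitrary, $\beta$ satisfies $F$. ∎

The next theorem applies even when each window holds a small fraction of the network.

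**Theorem 4.2.** *Assume SETH. Let $H$ be a connected simple graph with at least three nodes, and let $\rho=\rho^*(H)$, $0<\zeta\le\rho-1$ and $0<\nu\le1$. There is a motif $M$ of topology $H$ for which no bounded-error algorithm decides whether $C_M>0$ in time $O(m\hat\kappa^{\rho-1-\zeta})$, even on networks with $\hat\kappa\le m^\nu$. In particular, no $(1/2,1/3)$-approximation algorithm for $M$ has this running time.*

*Proof.* Put $\lambda=\nu\zeta/(3\rho)$, and let $q,D$ be given by SETH for this $\lambda$. Take $g=\lceil\rho qD/\lambda\rceil$ and $M=M_g$.

Let $F$ be a $q$-CNF formula with $N$ variables and at most $DN$ clauses. Leave $N'=\lceil\nu N\rceil$ variables free, and fix the others in all $2^{N-N'}$ ways. Apply Lemma 4.1 to each resulting formula. Pad each network with disjoint edges on new nodes, so that all have the same number
$$K=\Theta\big(2^{(\nu+\lambda)N/\rho}\big)$$
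of edges. The padding lies in no instance, since $H$ is connected and has at least three nodes.

Give the $i$-th network the timestamps $2iK+1,\dots,2iK+K$, keeping the order of its edges, and set $\delta=K$. No window of length $\delta$ meets two of the networks. Their union therefore has a $\delta$-instance if and only if $F$ is satisfiable. It has $m=2^{N-N'}K$ and $\hat\kappa=K$. Since $(\nu+\lambda)/\rho<\nu$, we have $\hat\kappa\le m^\nu$ for large $N$.

The supposed algorithm would run in time $O(2^{(1-\nu)N}K^{\rho-\zeta})$. The coefficient of $N$ in the exponent is
$$1-\nu+(\nu+\lambda)\Big(1-\frac\zeta\rho\Big)\le1+\lambda-\frac{\nu\zeta}\rho=1-2\lambda .$$
The construction takes time $m\operatorname{poly}(N)$, which obeys the same bound up to the polynomial factor because $\rho-\zeta\ge1$. So satisfiability would be decided in time $O(2^{(1-\lambda)N})$, a contradiction. ∎

The only remaining topology is a single edge, for which $\rho^*=1$ and FUGA is near-linear. Theorem 4.2 concerns the hardest motifs of a topology, whose length grows as $\zeta$ shrinks. Particular motifs can be easier, as bounds (b) to (d) show.

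### 4.2 Exact Counting

**Proposition 4.3.** *Let $M$ be the path $(v_1,v_2),(v_2,v_3),(v_3,v_4)$, for which $\gamma(M)=1$. If $C_M$ can be computed exactly in time $m^{1+o(1)}$, then the triangles of an $m$-edge graph can be counted in time $m^{1+o(1)}$.*

*Proof.* Let $G$ be a graph on $[N]$ with no isolated vertices. Create nodes $a$ and $d$, and nodes $b_x,c_x$ for $x\in[N]$. For every ordered pair $(x,z)$ of adjacent vertices, add three edges:

- $a\to b_x$ at time $z$;
- $b_x\to c_z$ at time $N+1$;
- $c_x\to d$ at time $N+1+z$.

Make the timestamps distinct by adding offsets from $[0,1/4)$.

The directed three-edge paths have the form $a\to b_x\to c_y\to d$ and correspond to the walks $z,x,y,z'$ in $G$. Each is in chronological order, and its duration is within $1/4$ of $N+1+z'-z$. The counts for $\delta=N+3/2$ and $\delta=N+1/2$ therefore differ by the number of walks with $z=z'$. This is six times the number of triangles. ∎

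## 5 Conclusions

FUGA meets the $(\varepsilon,\eta)$-guarantee of [28] with a sample size that depends only on $\varepsilon$ and $\eta$. It lowers the exponent of the total time from $\ell$ to at most $\min\{\rho^*(H),\ell/3+o(\ell)\}$, and under SETH the first of these bounds is optimal for every topology.

These are worst-case results, and we have not implemented the algorithm. The power of the hidden logarithm grows with the motif, and the index may need as much memory as its construction time. Reducing these overheads is the main practical question. We also do not know the best constant in place of $1/3$, or the optimal exponent of each individual motif.

## Supplementary material

### A Note on Treewidth

For a simple graph $G$, let $\operatorname{ex}(G)=\sum_v(\deg v-2)^+$. We use the following theorem of Fomin and Høie [13]. For every $\zeta>0$ there is $n_\zeta$ such that every graph of maximum degree at most 3 on $n>n_\zeta$ vertices has pathwidth at most $(1/6+\zeta)n$. The consequence below is standard; see [15, 16] for sharper bounds of this type.

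**Lemma A.1.** *For every $\zeta>0$ and every $G$, $\operatorname{tw}(G)\le(1/6+\zeta)\operatorname{ex}(G)+n_\zeta+2$.*

*Proof.* Replace each vertex of degree $d\ge4$ by a path of $d-2$ vertices of degree 3. The new graph has $G$ as a minor, has maximum degree at most 3, and has exactly $\operatorname{ex}(G)$ vertices of degree 3.

Now repeatedly delete a vertex of degree at most 2. If it has two nonadjacent neighbours, join them. No degree increases. The treewidth before a step is at most the maximum of 2 and the treewidth after it, since the deleted vertex can be put back in a new bag with its neighbours. The process ends with an empty graph or a cubic graph on at most $\operatorname{ex}(G)$ vertices. Apply the theorem to it if it has more than $n_\zeta$ vertices. ∎

### B FUGA-S: Bound on the Width

**Lemma B.1.** *For every motif with $\ell$ edges and every $P\subsetneq P^\circ$,*
$$w(P)\le\frac{2\ell}9+\frac{|P|}6+o(\ell),$$
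*where the last term depends only on $\ell$.*

*Proof.* We put a set $X$ of nodes into every bag and decompose the rest by Lemma A.1. A linear program chooses $X$.

Let $d_v$ be the number of motif edges at the node $v$, and let $n_i\le2$ be the number of pairs of $P$ that contain $i$. Put $\theta_v=\frac12\sum_{i:\,v\in A_i}n_i$. Then
$$0\le\theta_v\le d_v,\qquad\sum_vd_v=2\ell,\qquad\sum_v\theta_v=2|P| .$$
Define $c_v=0$ if $d_v=1$, and $c_v=(d_v-2+\theta_v)/6$ otherwise.

*Step 1: for every $X\subseteq V_M$,*
$$w(P)\le\rho^*(X)+\sum_{v\notin X}c_v+o(\ell). \tag{3}$$

Let $Y=V_2\setminus X$. Form a graph $G$ on $[\ell]\cup Y$, similar to the incidence graph of [9]. It joins $i$ to $i'$ for each $(i,i')\in P$, and joins $i$ to each node of $Y\cap A_i$.

Let $o_i=|Y\cap A_i|\le2$. The index $i$ has degree $n_i+o_i$. Since $(2-n_i)(2-o_i)\ge0$, we have $(n_i+o_i-2)^+\le n_io_i/2$. Therefore
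$$\operatorname{ex}(G)\le\sum_{v\in Y}(d_v-2)+\sum_i\frac{n_io_i}2=6\sum_{v\notin X}c_v\le4\ell .$$
By Lemma A.1, $G$ has a tree decomposition with nonempty bags of size at most $\sum_{v\notin X}c_v+o(\ell)$.

Add to each bag the set $X$, and the set $A_i$ for each index $i$ in the bag. The subtree property holds for every node:

- a node of $X$ lies in all bags;
- a node of $Y$ lies in its old subtree and in the subtrees of its neighbours in $G$, each of which meets the old one;
- any other node has $d_v=1$ and lies in the subtree of a single index.

Every pair of $P$ lies in a bag, and we place both ends of its wire there. Any order of merges then gives a plan. An enlarged bag is covered by a fractional cover of $X$ together with one set $A_i$ for each element of the old bag. This proves (3).

*Step 2: a linear program.* Minimize $\sum_iz_i+\sum_vc_vu_v$ subject to
$$u_v+\sum_{i:\,v\in A_i}z_i-\sigma_v=1\quad(v\in V_M),\qquad z,u,\sigma\ge0 .$$
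One feasible point has $z_i=1/6$ and $u_v=(1-d_v/6)^+$. We claim that at this point
$$36\,u_vc_v\le d_v+3\theta_v .$$
The left side is $0$ if $d_v=1$ or $d_v\ge6$. For $d_v=2,3,4,5$ it equals $4\theta_v$, $3+3\theta_v$, $4+2\theta_v$ and $3+\theta_v$, respectively. The claim holds in each case, using $\theta_v\le2$ in the first. So the optimum is at most
$$\frac\ell6+\frac{2\ell+6|P|}{36}=\frac{2\ell}9+\frac{|P|}6 .$$

*Step 3: integrality of $u$.* Take an optimal basic solution. The columns of its positive variables are linearly independent.

Suppose $u_v>0$. In the multigraph on $V_M$ formed by the edges with $z_i>0$, consider the component of $v$, and say it has $a$ nodes. At most $a$ positive variables have columns supported on this component. The variable $u_v$ and the edges of a spanning tree already account for $a$ of them. So the component is a tree, and every other $u$ and every $\sigma$ on it is zero.

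Solving the equations from the leaves towards $v$ shows that all values on the component are integers. The equation at $v$ then gives $u_v=1$.

Hence every $u_v$ is $0$ or $1$. Let $X=\{v:u_v=0\}$. The vector $z$ is a fractional cover of $X$, so $\rho^*(X)+\sum_{v\notin X}c_v$ is at most the optimum. Together with (3), this proves the lemma. ∎
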